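\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\newcommand{\ueps}{\underline\varepsilon}
\newcommand{\Padm}{\mathfrak P^{\mathrm{adm}}}
\DeclareMathOperator{\dist}{dist}

\title{Optimal Depth Dependence in Universal Approximation\\ by Screened HardNet++}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Screened HardNet++ enforces nonlinear constraints by passing the output of a raw neural network through $K$ damped correction steps. Goertzen, Bae, and Azizan proved that it is a universal approximator for each fixed $K$, but their error bound grows exponentially with $K$ unless a global Polyak--\L ojasiewicz condition holds. We determine the correct dependence on $K$, assuming only that the constraint Jacobian is bounded and Lipschitz near the target. For any positive damping and any positive screening margin, a small raw error $t$ leads to a corrected error $O(t+t^2\sqrt K)$ and a constraint violation $O(t/\sqrt K+t^2)$, uniformly over batches, as long as the first bound is small. A raw accuracy of order $K^{-1/4}$ therefore replaces an exponentially small one. These bounds need no constraint qualification, apply to AC optimal power flow, and are both attained by a single quadratic equation. For another constraint, every raw network needs accuracy of order $K^{-1/4}$. We also prove a bound independent of $K$ under a quadratic growth condition whose constant is optimal. Finally, we show that with zero margin the error can double at every step, even for affine constraints.
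\end{abstract}

\section{Introduction}
A neural surrogate for a simulator or an optimization solver is often useful only if its predictions obey given constraints. A standard design lets a \emph{raw} network propose an output and then repairs it. HardNet \citep{min2024} performs the repair in closed form for affine constraints and preserves universal approximation. For nonlinear constraints, DC3 \citep{donti2021}, ENFORCE \citep{lastrucci2025}, FSNet \citep{nguyen2025}, and HardNet++ \citep{hardnetpp} use an iteration instead. Screened HardNet++ \citep{screened} lowers the cost of each step by leaving out inequalities that have enough slack throughout the batch.

These layers may be run for hundreds of steps, and each step can carry the prediction away from the intended target. It is therefore important to know how accurate the raw network must be at depth $K$. Two answers are available. The main theorem of \citet{screened} gives universal approximation for each fixed $K$. For Lipschitz constraints it multiplies the raw error by $a^K$ with $a>1$, so it asks for exponentially small raw error. The second answer, due to \citet{bae2026} and extended to screening by \citet{screened}, has a factor independent of $K$. It requires global smoothness, large damping, and a global Polyak--\L ojasiewicz (PL) inequality. As the latter paper notes, these hypotheses do not directly cover its own application, AC optimal power flow (AC-OPF).

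We replace the exponential bound by the optimal one. If the constraint Jacobian is bounded and Lipschitz near the target, a raw error $t$ becomes at most a constant times $t+t^2\sqrt K$ (Theorem~\ref{thm:main}). The result covers every screening policy with a positive margin, at any positive damping, and the constant involves no lower bound on singular values of the Jacobian. The same analysis bounds the constraint violation without a PL inequality (Proposition~\ref{prop:violation}). It also removes the dependence on $K$ whenever the residual grows quadratically away from the feasible set, with a coefficient larger than half the Lipschitz constant of the Jacobian (Theorem~\ref{thm:uniform}).

Matching lower bounds complete the picture. One quadratic equation attains both the error bound and the violation bound. For another constraint, every raw network needs accuracy of order $K^{-1/4}$, so the parameter budget must grow with the depth. At the critical growth coefficient, there is a polynomial constraint for which no ReLU network is accurate at all depths. With zero margin, exponential amplification does occur, so some restriction on the policy is necessary.

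Our proofs use several known ideas. Bounding step lengths by the decrease of an objective is the \L ojasiewicz argument, in the discrete form of \citet{absil2005}. Following a Levenberg--Marquardt iteration for as long as the residual dominates the linearization error is in the spirit of \citet{hanke1997}. The passage from growth to a gradient inequality is known for weakly convex functions \citep{davis2018,liao2024}. Length bounds that depend on the dimension but not on conditioning are known for gradient curves of convex functions \citep{manselli1991,gupta2021}. They do not apply here, because the problem is nonconvex and screening can change the metric at every step. Our main new step, Lemma~\ref{lem:confine}, handles this by grouping the steps according to the direction of the residual.

\paragraph{Notation and conventions.}
The input domain $\X$ is a nonempty compact subset of a Euclidean space. The symbol $\|\cdot\|$ stands for the Euclidean or spectral norm, and $\|h\|_\infty=\sup_{x\in\X}\|h(x)\|$. A map $F=(F_1,\dots,F_B)$ on batches is measured by $\|F\|_{\infty,\max,B}=\sup_{\mathbf x\in\X^B}\max_i\|F_i(\mathbf x)\|$. For positive definite $M$, we put $\|v\|_M^2=v^\top Mv$. A positive number divided by zero is $+\infty$.

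\section{Screened HardNet++ Background}
We recall the model of \citet{screened}. For an input $x$, the feasible set and the residual are
\begin{align*}
C(x)&=\{y\in\R^n: b_x^l\le c_x(y)\le b_x^u\},\\
r_x(y)&=\operatorname{ReLU}(c_x(y)-b_x^u)-\operatorname{ReLU}(b_x^l-c_x(y)).
\end{align*}
Here $c_x:\R^n\to\R^m$ has Jacobian $J_c(x,y)$, and $b_x^l\le b_x^u$. Equal bounds encode equalities and infinite bounds encode one-sided inequalities. The norm $\|r_x(y)\|$ is the distance from $c_x(y)$ to the box $[b_x^l,b_x^u]$. The energy $V_x=\frac12\|r_x\|^2$ has gradient $J_c^\top r_x$. A \emph{feasible target} is a continuous map $f:\X\to\R^n$ with $f(x)\in C(x)$ for all $x$.

Given a continuous raw map $h$ and a batch $\mathbf x=(x_1,\dots,x_B)$, the layer starts from $y_{i,0}=h(x_i)$ and computes
\begin{equation}\label{eq:update}
y_{i,k+1}=y_{i,k}-\tilde J_{i,k}^\top\bigl(\tilde J_{i,k}\tilde J_{i,k}^\top+\eps_{i,k}I\bigr)^{-1}P_{i,k}\,r_{x_i}(y_{i,k}),
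\qquad \tilde J_{i,k}=P_{i,k}J_c(x_i,y_{i,k}).
\end{equation}
The matrix $P_{i,k}$ selects distinct rows, and the step is zero if no row is selected. A \emph{policy} $\pi$ chooses $P_{i,k}$ and the damping $\eps_{i,k}\ge\ueps>0$, possibly using the whole history of the batch. We write
\[
(\mathcal T^\pi_{K,B}h)(\mathbf x)=(y_{1,K},\dots,y_{B,K}),\qquad (\Delta_Bf)(\mathbf x)=(f(x_1),\dots,f(x_B)).
\]
HardNet++ keeps all rows and uses fixed damping. Screened HardNet++ has a margin parameter $\delta\ge0$ and row scales $s_j>0$. It omits an inequality $j$ that is subject to screening exactly when its slack exceeds $\delta s_j$ for every sample in the batch.

\subsection{Known dependence on the iteration count}
Suppose that $\|r_x(y)\|\le G\|y-f(x)\|$ within distance $\rho$ of the target. The explicit form of the main theorem of \citet[Section~5.1 and Appendix~A.8]{screened} states that, for every policy,
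\begin{equation}\label{eq:old}
\|\mathcal T^\pi_{K,B}h-\Delta_Bf\|_{\infty,\max,B}\le\Bigl(1+\frac{G}{2\sqrt{\ueps}}\Bigr)^K\|h-f\|_\infty
\end{equation}
whenever the right-hand side is at most $\rho$. Section~5.2 of that paper replaces the exponential factor by a constant under further hypotheses. These are that $c_x$ is $C^1$ and globally Lipschitz, $V_x$ is globally $L$-smooth with $\|\nabla V_x\|^2\ge2\mu V_x$, the damping is fixed above $L/2$, and no violated row is omitted.

\section{Setting: Local Smoothness and Admissible Policies}\label{sec:setting}
We fix a feasible target $f$ and make one standing assumption on the constraints.

\begin{assumption}\label{ass}
There are $\rho,G>0$ and $H\ge0$ such that, for every $x\in\X$, the map $c_x$ is continuously differentiable on $U_x=\{y:\|y-f(x)\|\le2\rho\}$, and
\[
\|J_c(x,y)\|\le G,\qquad \|J_c(x,y)-J_c(x,y')\|\le H\|y-y'\|\qquad(y,y'\in U_x).
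\]
\end{assumption}

This holds for every feasible target if $c_x(y)$ is twice continuously differentiable in $(x,y)$. The Jacobian may lose rank, and $V_x$ may have infeasible critical points arbitrarily close to the target. Appendix~\ref{app:opf} treats AC-OPF.

We also fix one of the following two requirements on the policy.
\begin{itemize}
\item[(M)] \emph{Margin.} For a fixed $\zeta\in(0,\infty]$, every row omitted for a sample is satisfied by its current iterate with slack at least $\zeta$ at each finite bound. In this case put $\alpha=1$.
\item[(R)] \emph{Residual preservation with large damping.} No row with nonzero residual is omitted, $\nabla V_x$ is $L$-Lipschitz on $U_x$ for all $x$, and $\ueps>L/2$. In this case put $\alpha=\min\{1,2-L/\ueps\}$ and $\zeta=\infty$.
\end{itemize}
Policies meeting the chosen requirement are \emph{admissible}, and $\Padm_{K,B}$ denotes those with $K$ steps and batch size $B$. For any damping, HardNet++ satisfies (M) with $\zeta=\infty$. Screened HardNet++ with $\delta>0$ satisfies (M) with $\zeta=\delta\inf s_j$, provided the scales are bounded away from zero. Requirement (R) contains the policies of the known PL result.

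Our bounds use the constants
\begin{equation}\label{eq:constants}
\begin{gathered}
\kappa=1+\frac{G^2}{\ueps},\qquad D=\frac{2\sqrt\kappa}{\alpha},\qquad \Gamma=(1+5D)^{15^m},\\
t_0=\min\Bigl\{\rho,\ \frac{2\rho\sqrt{\ueps}}{G},\ \frac{2\zeta\sqrt{\ueps}}{G^2},\ \frac{\ueps}{4D^2GH}\Bigr\}.
\end{gathered}
\end{equation}
The large value of $\Gamma$ allows for arbitrarily many changes of the selection. For a sample whose pair $(P_{i,k},\eps_{i,k})$ changes at most $N$ times, every upper bound below also holds with
\begin{equation}\label{eq:smallGamma}
\Gamma=2\kappa^{(N+1)/2},
\end{equation}
which involves neither $m$ nor $n$. In particular, $\Gamma=2\sqrt\kappa$ for HardNet++.

\section{Convergence of Constraint Violations}

\begin{proposition}[Violation decay without a PL inequality]\label{prop:violation}
Let Assumption~\ref{ass} hold, let $t=\|h-f\|_\infty\le t_0$ and $K\ge1$, and consider an admissible policy with damping at most $\bar\eps$. Every sample that stays within distance $\rho$ of its target through step $K$ satisfies
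\begin{equation}\label{eq:violation}
\|r_{x_i}(y_{i,K})\|\le\max\Bigl\{2\Gamma t\sqrt{\frac{\bar\eps+G^2}{\alpha K}},\ 5H\Gamma^2t^2\Bigr\}.
\end{equation}
\end{proposition}

Appendix~\ref{app:violation} contains the proof. Each of the two theorems in the next section guarantees that the samples do stay within distance $\rho$.

\section{Universal Approximation of Screened HardNet++}
We first give the optimal bound at a given depth. We then give a condition under which the depth plays no role, and pass to the limit. The proofs are in Appendix~\ref{app:ua}.

\subsection{The optimal modulus at a given iteration count}
For $t\ge0$ and $K\ge0$, define
\begin{equation}\label{eq:psi}
\Psi_K(t)=\min\Bigl\{\,t+Gt\sqrt{\frac{K}{\alpha\ueps}},\quad \Gamma t+5H\Gamma^2t^2\sqrt{\frac{K}{\alpha\ueps}}\,\Bigr\}.
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold. If $t=\|h-f\|_\infty\le t_0$ and $\Psi_K(t)\le\rho$, then
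\begin{equation}\label{eq:main}
\sup_{B\ge1}\ \sup_{\pi\in\Padm_{K,B}}\|\mathcal T^\pi_{K,B}h-\Delta_Bf\|_{\infty,\max,B}\le\Psi_K(t).
\end{equation}
Consequently, for $0<\eta\le\rho$, the corrected error is at most $\eta$ at every depth up to $K$, for all batches and admissible policies, whenever
\begin{equation}\label{eq:tolerance}
\|h-f\|_\infty\le\min\Bigl\{t_0,\ \frac{\eta}{2\Gamma},\ \frac1\Gamma\sqrt{\frac{\eta}{10H}}\Bigl(\frac{\alpha\ueps}{K}\Bigr)^{1/4}\Bigr\}.
\end{equation}
\end{theorem}

The first entry of \eqref{eq:psi} is free of $\Gamma$, and under (M) it is smaller than the bound \eqref{eq:old} for every $K\ge4$. The second entry has the optimal order in both $t$ and $K$. It reflects two phases of the iteration. While the residual is large compared with the linearization error, the iterates move by only $O(t)$, however long this takes. Afterwards the residual is $O(t^2)$, and $K$ further steps can move them by only $O(t^2\sqrt K)$.

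Together with Proposition~\ref{prop:violation}, this suggests a choice of depth. For small $t$ and bounded damping, $K=\lceil t^{-2}\rceil$ steps give violation $O(t^2)$ while the approximation error remains $O(t)$.

\subsection{Iteration-uniform error transfer}
Consider the growth condition
\begin{equation}\label{eq:growth}
\frac H2\dist(y,C(x))^2\le\theta\,\|r_x(y)\|\qquad\text{for all }x\in\X\text{ and }\|y-f(x)\|\le\rho.
\end{equation}

\begin{theorem}\label{thm:uniform}
Let Assumption~\ref{ass} and \eqref{eq:growth} hold with $0<\theta<1$, and put
$\Lambda=\Gamma\bigl(1+\frac{7D\sqrt\theta}{1-\theta}\bigr)$.
If $\|h-f\|_\infty\le\min\{t_0,\rho/\Lambda\}$, then
\[
\sup_{K\ge0}\ \sup_{B\ge1}\ \sup_{\pi\in\Padm_{K,B}}\|\mathcal T^\pi_{K,B}h-\Delta_Bf\|_{\infty,\max,B}\le\Lambda\|h-f\|_\infty.
\]
\end{theorem}

Any error bound $\dist(y,C(x))\le C_0\|r_x(y)\|^\gamma$ with $\gamma>1/2$, uniform near the target, implies \eqref{eq:growth} with $\theta<1$ after $\rho$ is reduced. Indeed, $\|r_x(y)\|\le G\rho$ in the region concerned. The global smoothness and PL hypotheses give such a bound with $\gamma=1$ \citep[Theorem~2]{karimi2016}. So does the Mangasarian--Fromovitz constraint qualification along the target, for smooth data (Appendix~\ref{app:opf}).

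Condition \eqref{eq:growth} also allows singular feasible sets. The complementarity equation $y_1y_2=0$ satisfies it with $H=1$ and $\theta=1/2$. In that example $\|\nabla V\|^2=2\|y\|^2V$, so the PL inequality fails in every neighborhood of the origin.

Unlike the known PL result, Theorem~\ref{thm:uniform} needs a locally Lipschitz Jacobian and a sufficiently accurate $h$. The second restriction does not affect universal approximation, since a dense raw class contains such an $h$.

\subsection{Approximation after convergence}

\begin{corollary}\label{cor:limit}
Under the hypotheses of Theorem~\ref{thm:uniform}, run an admissible policy for infinitely many steps. Each sample has a trajectory of finite length, and its limit satisfies $\|y_{i,\infty}-f(x_i)\|\le\Lambda\|h-f\|_\infty$. If $\sum_k1/\eps_{i,k}=\infty$, then $y_{i,\infty}\in C(x_i)$.
\end{corollary}

Thus a dense raw class yields exactly feasible limits that approximate $f$ uniformly. With a positive margin, this holds for every fixed damping.

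\section{Lower Bounds}\label{sec:lower}
The examples in the first three subsections have one equality constraint and outputs $y=(u,v)\in\R^2$. Nothing is screened, and the damping is an arbitrary fixed $\eps>0$. We write $T_Kh$ for the corrected map on single inputs. The proofs are in Appendix~\ref{app:lower}.

\subsection{Sharpness of the error and violation bounds}

\begin{proposition}\label{prop:sharp}
Let $x=(s,a)\in[-1,1]^2$ and $f=0$, and impose
\[
c_x(u,v)=v(2s-v)-au=0.
\]
Let $0<t\le1$ and $K\ge\eps$. The constant map $h=(0,t)$ satisfies
\[
\|T_Kh-f\|_\infty\ge\max\bigl\{t,\ \tfrac12t^2\sqrt{K/\eps}\bigr\}.
\]
For $h=(0,t)$ or $h=(t,0)$, the violation of $T_Kh$ at some input is at least $\max\{t^2,\frac13t\sqrt{\eps/K}\}$.
\end{proposition}

This constraint satisfies Assumption~\ref{ass} with any $\rho$, $G=3+4\rho$, and $H=2$. Hence \eqref{eq:violation} and \eqref{eq:main} are optimal up to factors independent of $t$ and $K$.

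\subsection{A necessary tolerance for every raw network}
Proposition~\ref{prop:sharp} concerns particular raw maps. The next result shows that a better choice of raw map cannot avoid the loss in general.

\begin{theorem}\label{thm:necessary}
Let $\psi:\X\to\R$ be continuous and let $0<\eta\le\sqrt\eps$. There is an equality constraint with feasible target $f=(0,\psi)$ that satisfies Assumption~\ref{ass} with $\rho=\eta$, $G=6\sqrt\eps$, $H=3$, and has the following property. For every $K\ge1$ and every raw map $h=(h_1,h_2)$,
\begin{equation}\label{eq:necessary}
\max_{0\le k\le K}\|T_kh-f\|_\infty\le\eta
\quad\Longrightarrow\quad
\|h_2-\psi\|_\infty\le\min\bigl\{\eta,\ 15\sqrt\eta\,(\eps/K)^{1/4}\bigr\}.
\end{equation}
In particular, fix $\eta$ and $\eps$, and take $\X=[0,1]$ and $\psi(x)=x^2$. The least width of a ReLU network with one hidden layer that satisfies the left side of \eqref{eq:necessary} is $\Theta(K^{1/8})$.
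\end{theorem}

For this constraint, \eqref{eq:tolerance} and \eqref{eq:necessary} agree up to an absolute constant, jointly in $\eta$, $\eps$, and $K$.

\subsection{The threshold for iteration-uniform approximation}

\begin{proposition}\label{prop:threshold}
Let $x=(s,z)\in[-1,1]^2$ and $f(x)=(0,z^2)$, and impose
\[
c_x(u,v)=s^2(1-u)-(v-z^2-s)^2=0.
\]
Assumption~\ref{ass} and \eqref{eq:growth} hold with $\rho=1$, $H=2$, and $\theta=1$. However, every ReLU network $h$, of any width and depth, satisfies $\sup_{K\ge0}\|T_Kh-f\|_\infty\ge1$.
\end{proposition}

The range $\theta<1$ in Theorem~\ref{thm:uniform} is therefore exact. Moreover, fixed-depth universal approximation does not extend to all depths at once, even for one polynomial equation.

\subsection{The role of the screening policy}

\begin{proposition}\label{prop:policy}
Fix any damping $\eps>0$.
\begin{enumerate}
\item[(a)] There are nine input-dependent affine inequalities on $\R^3$ with feasible target $f=0$, and a batch of two inputs, with the following property. For every $t>0$, some raw map with error $t$ has error exactly $2^Kt$ on this batch after $K$ steps of Screened HardNet++ with $\delta=0$, whenever $2^Kt\le1$.
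\item[(b)] For each $n\ge2$ there are $m=2n-1$ affine constraints with feasible target $f=0$ and $G=8\sqrt\eps$, a policy satisfying (M), and a depth $K$, with the following property. For all small $t>0$, some raw map with error $t$ has corrected error at least $2^{n-1}t$.
\end{enumerate}
\end{proposition}

By (a), exponential growth cannot be removed from \eqref{eq:old} for the unrestricted policy class. On the same constraints, any $\delta>0$ makes the amplification of small errors bounded in $K$, by Theorem~\ref{thm:main}. By (b), a constant $\Gamma$ valid for all admissible policies must grow at least exponentially with $m$.

\section{Conclusion}
For constraints with a locally Lipschitz Jacobian, the worst-case error of Screened HardNet++ with a positive margin has order $t+t^2\sqrt K$. The corresponding raw tolerance has order $K^{-1/4}$, and the dependence on $K$ disappears under a growth condition with a sharp constant. The screening margin, introduced to balance cost against progress, also rules out exponential amplification of error. The best constant under unrestricted switching remains open: our bounds place it between exponential and doubly exponential in $m$. Our lower bounds use constructed constraints, and we do not know whether they are attained on power networks.

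\begin{thebibliography}{99}
\bibitem[Absil et~al.(2005)]{absil2005}
P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM Journal on Optimization}, 16(2):531--547, 2005.

\bibitem[Bae and Azizan(2026)]{bae2026}
J. Bae and N. Azizan. When does constraint enforcement preserve expressivity? Preprint, 2026. Cited as described in arXiv:2611.41793.

\bibitem[Davis et~al.(2018)]{davis2018}
D. Davis, D. Drusvyatskiy, K. J. MacPhee, and C. Paquette. Subgradient methods for sharp weakly convex functions. \emph{Journal of Optimization Theory and Applications}, 179:962--982, 2018.

\bibitem[Donti et~al.(2021)]{donti2021}
P. L. Donti, D. Rolnick, and J. Z. Kolter. DC3: A learning method for optimization with hard constraints. In \emph{International Conference on Learning Representations}, 2021.

\bibitem[Goertzen et~al.(2026a)]{hardnetpp}
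A. Goertzen, K. Alim, Y. Min, and N. Azizan. HardNet++: Nonlinear constraint enforcement in neural networks. \emph{IEEE Control Systems Letters}, 2026. arXiv:2604.19669.

\bibitem[Goertzen et~al.(2026b)]{screened}
A. Goertzen, J. Bae, and N. Azizan. Scaling up nonlinear constraint enforcement in neural networks via adaptive screening. arXiv:2611.41793, 2026.

\bibitem[Gupta et~al.(2021)]{gupta2021}
C. Gupta, S. Balakrishnan, and A. Ramdas. Path length bounds for gradient descent and flow. \emph{Journal of Machine Learning Research}, 22, 2021. arXiv:1908.01089.

\bibitem[Hanke(1997)]{hanke1997}
M. Hanke. A regularizing Levenberg--Marquardt scheme, with applications to inverse groundwater filtration problems. \emph{Inverse Problems}, 13(1):79--95, 1997.

\bibitem[Karimi et~al.(2016)]{karimi2016}
H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak--\L ojasiewicz condition. In \emph{ECML PKDD}, 2016.

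\bibitem[Lastrucci and Schweidtmann(2025)]{lastrucci2025}
G. Lastrucci and A. M. Schweidtmann. ENFORCE: Nonlinear constrained learning with adaptive-depth neural projection. arXiv:2502.06774, 2025.

\bibitem[Liao et~al.(2024)]{liao2024}
F.-Y. Liao, L. Ding, and Y. Zheng. Error bounds, PL condition, and quadratic growth for weakly convex functions, and linear convergences of proximal point methods. In \emph{Learning for Dynamics and Control}, 2024. arXiv:2312.16775.

\bibitem[Manselli and Pucci(1991)]{manselli1991}
P. Manselli and C. Pucci. Maximum length of steepest descent curves for quasi-convex functions. \emph{Geometriae Dedicata}, 38:211--227, 1991.

\bibitem[Min and Azizan(2024)]{min2024}
Y. Min and N. Azizan. HardNet: Hard-constrained neural networks with universal approximation guarantees. arXiv:2410.10807, 2024.

\bibitem[Nguyen and Donti(2025)]{nguyen2025}
H. Nguyen and P. Donti. FSNet: Feasibility-seeking neural network for constrained optimization with guarantees. In \emph{Advances in Neural Information Processing Systems}, volume 38, 2025.

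\bibitem[Robinson(1976)]{robinson1976}
S. M. Robinson. Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems. \emph{SIAM Journal on Numerical Analysis}, 13(4):497--513, 1976.

\bibitem[Yarotsky(2017)]{yarotsky2017}
D. Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 94:103--114, 2017.
\end{thebibliography}

\appendix

\section{Proofs for Universal Approximation}\label{app:ua}

\subsection{Conventions}\label{app:conv}
Fix $K$, a batch, an admissible policy, and a raw map with $t=\|h-f\|_\infty\le t_0$. We follow one sample, with input $x$, and drop its index. The arguments use only the realized selections and damping values, so it is irrelevant how these depend on the other samples. Put
\begin{gather*}
e_k=\|y_k-f(x)\|,\qquad r_k=r_x(y_k),\qquad \phi_k=\|r_k\|,\qquad J_k=J_c(x,y_k),\\
g_k=J_k^\top r_k,\qquad d_k=y_{k+1}-y_k,\qquad M_k=\eps_kI+J_k^\top P_k^\top P_kJ_k.
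\end{gather*}
When $\phi_k>0$, let $\sigma_k=\|g_k\|/\phi_k$. We have $e_0\le t$ and $\phi_0\le\|c_x(y_0)-c_x(f(x))\|\le Gt$.

Let $K'$ be the least $k\le K$ with $e_k>\rho$, or $K$ if there is none. Let $\tau$ be the least $k<K'$ with $\phi_k\le5He_k^2$, or $K'$ if there is none.

For $k<K'$, admissibility gives $P_k^\top P_kr_k=r_k$. Hence \eqref{eq:update} and Assumption~\ref{ass} give
\begin{equation}\label{eq:metric}
M_kd_k=-g_k,\qquad \eps_kI\preceq M_k\preceq(\eps_k+G^2)I\preceq\kappa\eps_kI.
\end{equation}
Since $\langle g_k,d_k\rangle=-\|d_k\|_{M_k}^2$ and $\|P_kJ_kd_k\|^2=\|d_k\|_{M_k}^2-\eps_k\|d_k\|^2$, we also have
\begin{equation}\label{eq:identity}
\|P_k(r_k+J_kd_k)\|^2=\phi_k^2-\|d_k\|_{M_k}^2-\eps_k\|d_k\|^2.
\end{equation}

\subsection{Descent of the residual}

\begin{lemma}[Descent]\label{lem:descent}
For every $k<K'$,
\begin{equation}\label{eq:descent}
\phi_k^2-\phi_{k+1}^2\ge\alpha\|d_k\|_{M_k}^2\ge\alpha\max\Bigl\{\eps_k\|d_k\|^2,\ \frac{\|g_k\|^2}{\eps_k+G^2}\Bigr\}.
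\end{equation}
Consequently,
\begin{align}
\sigma_k\|d_k\|&\le D(\phi_k-\phi_{k+1})&&(k<K',\ \phi_k>0),\label{eq:angle}\\
\sum_{k=j}^{K'-1}\|d_k\|&\le\phi_j\sqrt{\frac{K}{\alpha\ueps}}&&(0\le j\le K').\label{eq:tail}
\end{align}
\end{lemma}

\begin{proof}
The second inequality in \eqref{eq:descent} follows from \eqref{eq:metric}, since $\|d_k\|_{M_k}^2=g_k^\top M_k^{-1}g_k$. We prove the first by induction, so we may assume $\phi_k\le\phi_0\le Gt_0$. As in \citet[Appendix~A.2]{screened}, the matrix applied to $P_kr_k$ in \eqref{eq:update} has singular values of the form $s/(s^2+\eps_k)\le1/(2\sqrt{\eps_k})$. By \eqref{eq:constants},
\begin{equation}\label{eq:step}
\|d_k\|\le\frac{\phi_k}{2\sqrt{\eps_k}}\le\min\{\rho,\zeta/G\}.
\end{equation}
In particular, the segment from $y_k$ to $y_{k+1}$ lies in $U_x$.

Under (R), the usual smoothness estimate, also used by \citet{hardnetpp}, gives
\[
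\phi_{k+1}^2\le\phi_k^2-2\|d_k\|_{M_k}^2+L\|d_k\|^2\le\phi_k^2-(2-L/\ueps)\|d_k\|_{M_k}^2.
\]

Under (M), each constraint value changes by at most $G\|d_k\|\le\zeta$, so the omitted rows are still satisfied at $y_{k+1}$. For the retained rows, compare $c_x(y_{k+1})$ with the point $c_x(y_k)-r_k$ of the box $[b_x^l,b_x^u]$. Taylor's formula gives
\[
\phi_{k+1}\le\bigl\|P_k\bigl(c_x(y_{k+1})-c_x(y_k)+r_k\bigr)\bigr\|\le\|P_k(r_k+J_kd_k)\|+\frac H2\|d_k\|^2.
\]
We square and use \eqref{eq:identity}, which also shows $\|P_k(r_k+J_kd_k)\|\le\phi_k$. With \eqref{eq:step}, this yields
\[
\phi_{k+1}^2\le\phi_k^2-\|d_k\|_{M_k}^2-\Bigl(\eps_k-H\phi_k-\frac{H^2\phi_k^2}{16\eps_k}\Bigr)\|d_k\|^2.
\]
The bracket is positive, because $D\ge2$ and so $H\phi_k\le HGt_0\le\eps_k/16$. This proves \eqref{eq:descent}.

The maximum in \eqref{eq:descent} is at least the geometric mean of its entries, hence at least $\|g_k\|\|d_k\|/\sqrt\kappa$. Since $\phi_k^2-\phi_{k+1}^2\le2\phi_k(\phi_k-\phi_{k+1})$, we obtain \eqref{eq:angle}. Summing \eqref{eq:descent} gives $\sum_{k=j}^{K'-1}\|d_k\|^2\le\phi_j^2/(\alpha\ueps)$, and \eqref{eq:tail} follows from the Cauchy--Schwarz inequality.
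\end{proof}

\subsection{Comparison with a feasible point}
The \emph{sign pattern} of a vector in $\R^m$ is its vector of signs in $\{-1,0,1\}^m$.

\begin{lemma}\label{lem:sign}
Let $y\in U_x$ and $z\in U_x\cap C(x)$, and let $w$ be a unit vector with the same sign pattern as $r_x(y)$. For both $\xi=y$ and $\xi=z$,
\[
\langle w,r_x(y)\rangle\le\langle J_c(x,\xi)^\top w,\ y-z\rangle+\frac H2\|y-z\|^2.
\]
\end{lemma}

\begin{proof}
Suppress $x$, and let the subscript $j$ denote a coordinate. If $w_j>0$, then $r_j(y)=c_j(y)-b_j^u\le c_j(y)-c_j(z)$. If $w_j<0$, then $r_j(y)=c_j(y)-b_j^l\ge c_j(y)-c_j(z)$. Thus $\langle w,r(y)\rangle\le\langle w,c(y)-c(z)\rangle$. Now apply Taylor's formula at $\xi$.
\end{proof}

\subsection{Confinement during the first phase}

\begin{lemma}[Arbitrary switching]\label{lem:confine}
We have $t+\sum_{k<\tau}\|d_k\|\le(1+5D)^{15^m}t$. In particular, $e_k\le(1+5D)^{15^m}t$ for all $k\le\tau$.
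\end{lemma}

\begin{proof}
By the standard volume bound, $5^m$ balls of radius $1/2$ cover the unit sphere of $\R^m$. Refining by sign patterns, we partition the sphere into at most $15^m$ \emph{cells}, each with diameter at most $1$ and a single sign pattern. Two vectors in the same cell have inner product at least $1/2$. For a cell $W$, put
\[
\lambda_W=\inf_{w\in W}\|J_c(x,f(x))^\top w\|.
\]

Let $k<\tau$. Then $\phi_k>5He_k^2$, so $\phi_k>0$ and therefore $e_k>0$. Assign step $k$ to the cell $W$ containing $r_k/\phi_k$. Apply Lemma~\ref{lem:sign} with $y=y_k$ and $\xi=z=f(x)$, and take the infimum over $w\in W$. This gives
\[
\frac{\phi_k}2\le\lambda_We_k+\frac H2e_k^2\le\lambda_We_k+\frac{\phi_k}{10}.
\]
Hence $5He_k^2<\phi_k\le\frac52\lambda_We_k$, so $\lambda_W>0$ and $He_k\le\lambda_W/2$. Moreover, $\sigma_k=\|J_k^\top r_k\|/\phi_k\ge\lambda_W-He_k$ by the Lipschitz bound on the Jacobian. Every step assigned to $W$ therefore satisfies
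\begin{equation}\label{eq:cell}
\phi_k\le\tfrac52\lambda_We_k,\qquad \sigma_k\ge\tfrac12\lambda_W.
\end{equation}

Let $k_W$ be the first step assigned to $W$, and let $\ell_W$ be the total length of all steps assigned to $W$, consecutive or not. All decrements $\phi_k-\phi_{k+1}$ with $k<\tau$ are nonnegative, so \eqref{eq:angle} and \eqref{eq:cell} give
\begin{equation}\label{eq:celllength}
\ell_W\le\frac{2D}{\lambda_W}\sum_{k=k_W}^{\tau-1}(\phi_k-\phi_{k+1})\le\frac{2D\,\phi_{k_W}}{\lambda_W}\le5D\,e_{k_W}.
\end{equation}
The number $\lambda_W$, which can be arbitrarily small, has cancelled.

List the cells that receive a step as $W_1,\dots,W_p$, in order of first use, and put $R_j=t+\ell_{W_1}+\dots+\ell_{W_j}$, with $R_0=t$. Every step before $k_{W_j}$ belongs to one of $W_1,\dots,W_{j-1}$, so $e_{k_{W_j}}\le R_{j-1}$. By \eqref{eq:celllength}, $R_j\le(1+5D)R_{j-1}$. Since $p\le15^m$ and $R_p=t+\sum_{k<\tau}\|d_k\|$, the claim follows.
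\end{proof}

\begin{lemma}[Few switches]\label{lem:switch}
If $(P_k,\eps_k)$ changes at most $N$ times, then $e_k\le2\kappa^{(N+1)/2}t$ for all $k\le\tau$.
\end{lemma}

\begin{proof}
Write $z_k=y_k-f(x)$ and let $k<\tau$. Lemma~\ref{lem:sign} with $w=r_k/\phi_k$, $z=f(x)$, and $\xi=y=y_k$ gives
\begin{equation}\label{eq:radial}
\langle g_k,z_k\rangle\ge\phi_k\Bigl(\phi_k-\frac H2e_k^2\Bigr)\ge\frac9{10}\phi_k^2.
\end{equation}
By \eqref{eq:identity}, $\|d_k\|_{M_k}^2\le\phi_k^2$. Therefore
\begin{equation}\label{eq:fejer}
\|z_{k+1}\|_{M_k}^2=\|z_k\|_{M_k}^2-2\langle g_k,z_k\rangle+\|d_k\|_{M_k}^2\le\|z_k\|_{M_k}^2.
\end{equation}

We next bound the change of metric. Define
\[
|v|_k=\eps_k^{-1/2}\|v\|_{M_k}=\bigl\|\bigl(v,\ \eps_k^{-1/2}P_kJ_kv\bigr)\bigr\|,
\]
so that $\|v\|\le|v|_k\le\sqrt\kappa\|v\|$. Let $k+1<\tau$. If the pair changes between steps $k$ and $k+1$, then $|v|_{k+1}\le\sqrt\kappa|v|_k$. Otherwise the triangle inequality gives $|v|_{k+1}\le(1+H\|d_k\|/\sqrt{\ueps})|v|_k$.

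Suppose $H>0$. By \eqref{eq:radial} and $e_k^2<\phi_k/(5H)$, we have $\sigma_k\ge\frac9{10}\phi_k/e_k\ge2\sqrt{H\phi_k}$. We use \eqref{eq:angle} and
\begin{equation}\label{eq:sqrt}
\frac{\phi_k-\phi_{k+1}}{\sqrt{\phi_k}}\le2\bigl(\sqrt{\phi_k}-\sqrt{\phi_{k+1}}\bigr)
\end{equation}
to obtain
\[
H\sum_{k<\tau}\|d_k\|\le D\sqrt{H\phi_0}\le D\sqrt{HGt_0}\le\tfrac12\sqrt{\ueps}.
\]
This bound is trivial if $H=0$. The metric factors thus have product at most $\exp(1/2)\kappa^{N/2}$. With \eqref{eq:fejer}, we get $e_k\le|z_k|_{k-1}\le2\kappa^{N/2}|z_0|_0\le2\kappa^{(N+1)/2}t$ for $1\le k\le\tau$. The case $k=0$ is immediate.
\end{proof}

For either value of $\Gamma$ in Section~\ref{sec:setting}, we have now shown that
\begin{equation}\label{eq:phase}
e_k\le\Gamma t\quad(k\le\tau),\qquad\text{and}\qquad \phi_\tau\le5H\Gamma^2t^2\quad\text{if }\tau<K'.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}
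Let $k\le K'$. From \eqref{eq:tail} with $j=0$, we get $e_k\le t+Gt\sqrt{K/(\alpha\ueps)}$. If $k\le\tau$, then $e_k\le\Gamma t$. If $k>\tau$, then $\tau<K'$, and \eqref{eq:tail} with $j=\tau$ and \eqref{eq:phase} give
\[
e_k\le e_\tau+\phi_\tau\sqrt{\frac K{\alpha\ueps}}\le\Gamma t+5H\Gamma^2t^2\sqrt{\frac K{\alpha\ueps}}.
\]
Thus $e_{K'}\le\Psi_K(t)\le\rho$. By the definition of $K'$, this forces $K'=K$. The bound is the same for every sample, batch, and admissible policy, which proves \eqref{eq:main}.

Under \eqref{eq:tolerance}, both summands in the second entry of \eqref{eq:psi} are at most $\eta/2$. Since $\Psi_k(t)$ is nondecreasing in $k$, the last assertion follows.\qed

\subsection{Proof of Theorem~\ref{thm:uniform} and Corollary~\ref{cor:limit}}
Let $k<K'$ with $\phi_k>0$. All feasible points within distance $e_k\le\rho$ of $y_k$ lie in the compact set $C(x)\cap U_x$, and $f(x)$ is one of them. So $y_k$ has a nearest feasible point $z$, and $z\in U_x$. Lemma~\ref{lem:sign} with $w=r_k/\phi_k$ and $\xi=y_k$, together with \eqref{eq:growth}, gives
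\begin{equation}\label{eq:slope}
\sigma_k\dist(y_k,C(x))\ge\phi_k-\frac H2\|y_k-z\|^2\ge(1-\theta)\phi_k.
\end{equation}

If $H>0$, then $\dist(y_k,C(x))\le\sqrt{2\theta\phi_k/H}$. By \eqref{eq:angle}, \eqref{eq:sqrt}, and \eqref{eq:slope},
\[
\|d_k\|\le\frac{2D}{1-\theta}\sqrt{\frac{2\theta}H}\,\bigl(\sqrt{\phi_k}-\sqrt{\phi_{k+1}}\bigr).
\]
This also holds when $\phi_k=0$, since then $d_k=0$. Summing and using \eqref{eq:phase} gives
\begin{equation}\label{eq:secondphase}
\sum_{k=\tau}^{K'-1}\|d_k\|\le\frac{2\sqrt{10}\,D\sqrt\theta}{1-\theta}\,\Gamma t\le(\Lambda-\Gamma)t.
\end{equation}
If $H=0$, then $\tau=K'$ or $\phi_\tau=0$, so the sum vanishes. In all cases $e_{K'}\le\Lambda t\le\rho$, and hence $K'=K$. This proves the theorem.

For an infinite run, Lemma~\ref{lem:confine} and \eqref{eq:secondphase} bound $\sum_{k<K}\|d_k\|$ independently of $K$. The iterates therefore converge, and the limit is within $\Lambda t$ of $f(x)$. Summing \eqref{eq:descent} gives $\sum_k\|g_k\|^2/(\kappa\eps_k)<\infty$. If $\sum_k1/\eps_k=\infty$, it follows that $\liminf_k\|g_k\|=0$. By \eqref{eq:slope}, $\|g_k\|\ge(1-\theta)\phi_k^2/\rho$ for all $k$. The nonincreasing sequence $\phi_k$ thus tends to zero, and the limit is feasible.\qed

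\section{Proof of Proposition~\ref{prop:violation}}\label{app:violation}
We use the notation of Appendix~\ref{app:conv}. By hypothesis $K'=K$, and we may assume $\phi_K>0$, so that $t>0$. If $\tau<K$, then $\phi_K\le\phi_\tau\le5H\Gamma^2t^2$ by \eqref{eq:phase}.

Suppose $\tau=K$. Inequality \eqref{eq:radial}, whose derivation did not use the bound on switches, gives $\|g_k\|\ge\phi_k^2/(2\Gamma t)$ for all $k<K$. By \eqref{eq:descent},
\[
\frac1{\phi_{k+1}^2}-\frac1{\phi_k^2}\ge\frac{\phi_k^2-\phi_{k+1}^2}{\phi_k^4}\ge\frac{\alpha}{4\Gamma^2t^2(\bar\eps+G^2)}.
\]
Summing over $k<K$ bounds $\phi_K$ by the first entry of \eqref{eq:violation}.\qed

\section{Proofs of the Lower Bounds}\label{app:lower}
For a single equation $c=0$, the update is
\begin{equation}\label{eq:scalar}
y_{k+1}=y_k-\frac{c(y_k)\nabla c(y_k)}{\eps+\|\nabla c(y_k)\|^2}.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:sharp}}
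On the line $v=s$, we have $c_x=s^2-au$ and $\nabla c_x=(-a,0)$. This line is invariant under \eqref{eq:scalar}, and along it
\[
s^2-au_K=(s^2-au_0)(1+a^2/\eps)^{-K}.
\]
Take $h=(0,t)$ and the input $s=t$, $a=\sqrt{\eps/K}\le1$. Then $v_K=t$ and
\[
u_K=\frac{t^2}a\bigl(1-(1+1/K)^{-K}\bigr)\ge\frac12t^2\sqrt{K/\eps}.
\]
For the same $h$ and the input $(s,a)=(t,0)$, the violation remains $t^2$. For $h=(t,0)$ and the input $(0,\sqrt{\eps/K})$, it equals $t\sqrt{\eps/K}\,(1+1/K)^{-K}\ge\frac13t\sqrt{\eps/K}$.\qed

\subsection{Proof of Theorem~\ref{thm:necessary}}
\paragraph{The constraint.}
Define
\[
p(w)=\int_0^{|w|}\dist\bigl(\xi,\{2^j:j\in\mathbb Z\}\bigr)\,d\xi.
\]
This function is even and nondecreasing in $|w|$. Its derivative is $1$-Lipschitz and vanishes at $0$ and at each $2^j$. In particular, $|p'(w)|\le|w|$ and $p(w)\le w^2/2$. The integral over $[2^i,2^{i+1}]$ equals $4^i/4$, so $p(2^j)=4^j/12$. Write $q=1-u/(3\eta)$ and $w=v-\psi(x)$, and impose
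\[
c_x(u,v)=q\,p(w)=0.
\]
The gradient is $\nabla c_x=\bigl(-p(w)/(3\eta),\ q\,p'(w)\bigr)$. The target is feasible and the gradient vanishes there. On the ball of radius $2\eta$ around the target, $|q|\le5/3$ and $|p'(w)|\le2\eta$. The gradient is therefore Lipschitz on that ball with constant $2/3+5/3<3$, and its norm is at most $6\eta\le6\sqrt\eps$.

\paragraph{The necessary tolerance.}
Suppose the left side of \eqref{eq:necessary} holds, and fix $x$. For $k\le K$ we have $q_k\in[2/3,4/3]$ and $|w_k|\le\eta$. Put $Z_k=\eps+\|\nabla c_x(y_k)\|^2$. Then
\[
\eps\le Z_k\le\eps+\frac{\eta^2}{36}+\frac{16\eta^2}9\le3\eps,
\]
and \eqref{eq:scalar} becomes
\[
w_{k+1}=w_k-\frac{q_k^2\,p(w_k)}{Z_k}\,p'(w_k),\qquad
q_{k+1}=q_k\Bigl(1-\frac{p(w_k)^2}{9\eta^2Z_k}\Bigr).
\]
There is nothing to prove if $w_0=0$. By symmetry, assume $2^j\le w_0<2^{j+1}$ for some $j\in\mathbb Z$. The coefficient $q_k^2p(w_k)/Z_k$ lies in $[0,8/9]$. If $w_k\ge2^j$, then $0\le p'(w_k)\le w_k-2^j$, so $w_{k+1}\ge2^j$. By induction, $p(w_k)\ge4^j/12\ge w_0^2/48$ for all $k\le K$. Hence
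\[
\frac12\le\frac{q_K}{q_0}\le\exp\Bigl(-\frac{Kw_0^4}{27\cdot48^2\,\eta^2\eps}\Bigr).
\]
Since $27\cdot48^2\log2<15^4$, we get $|w_0|\le15\sqrt\eta\,(\eps/K)^{1/4}$. As $w_0=h_2(x)-\psi(x)$ and $|w_0|\le\eta$, this proves \eqref{eq:necessary}.

\paragraph{The width.}
We count linear pieces, as in \citet{yarotsky2017}. A ReLU network with one hidden layer of width $\nu$ is affine on some subinterval of $[0,1]$ of length at least $1/(\nu+1)$. On that interval, its uniform distance from $x^2$ is at least $1/(8(\nu+1)^2)$. So \eqref{eq:necessary} forces $\nu=\Omega(K^{1/8})$.

Conversely, take $h_1=0$ and let $h_2$ interpolate $x^2$ linearly at $\nu+1$ equally spaced points. This uses $\nu$ hidden units and has error $1/(4\nu^2)$. It satisfies \eqref{eq:tolerance} with $\nu=O(K^{1/8})$.\qed

\subsection{Proof of Proposition~\ref{prop:threshold}}
The target is feasible, and the Hessian of $c_x$ is $\operatorname{diag}(0,-2)$. So Assumption~\ref{ass} holds with $\rho=1$ and $H=2$. If $\|y-f(x)\|\le1$, then $u\le1$, and both points $(u,\ z^2+s\pm s\sqrt{1-u})$ are feasible. The product of their distances from $y$ is $|c_x(y)|$. Thus $\dist(y,C(x))^2\le|c_x(y)|$, which is \eqref{eq:growth} with $\theta=1$.

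Let $h$ be a ReLU network. If $\|h-f\|_\infty\ge1$, take $K=0$. Otherwise, since $h_2(0,\cdot)$ is piecewise affine, we can choose $z$ with $h_2(0,z)\ne z^2$. The continuous function $s\mapsto h_2(s,z)-z^2-s$ is positive at $-1$, negative at $1$, and nonzero at $0$. It therefore has a zero $s\ne0$.

At the input $(s,z)$, the iteration starts on the line $v=z^2+s$, where $c_x=s^2(1-u)$ and $\nabla c_x=(-s^2,0)$. It stays on this line, and $1-u_K=(1-u_0)(1+s^4/\eps)^{-K}$. Hence $u_K\to1$, whereas the first coordinate of the target is $0$.\qed

\subsection{Proof of Proposition~\ref{prop:policy}}
Multiplying all constraints and bounds by $\sqrt\eps$ turns an example for damping $1$ into one for damping $\eps$. We therefore take $\eps=1$.

\paragraph{Part (a).}
Let $\Sigma(\xi_1,\xi_2,\xi_3)=(\xi_3,\xi_1,\xi_2)$, and put
\[
z=(2,8,-1),\qquad b=(0,2,-1),\qquad w=(-204,380,25),\qquad a=w/\sqrt{279}.
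\]
Take $\X=\{0,1\}$ and the batch $(0,1)$, with all rows subject to screening. For both inputs, rows 1--3 are the coordinate inequalities $10y\le0$. For input $0$, rows 4--6 are $\langle\Sigma^jb,y\rangle\le0$ and rows 7--9 are $\langle\Sigma^ja,y\rangle\le\|a\|$, with $j=0,1,2$ in order. For input $1$, these last two blocks are exchanged.

Suppose both samples are at $\lambda z$, with $\lambda>0$ and $\|\lambda z\|<1$. The inequalities involving $a$ hold strictly, and $\langle\Sigma^jb,z\rangle=17,-4,-4$ for $j=0,1,2$. With $\delta=0$, the first sample retains rows $1,2,4$ and the second retains rows $1,2,7$. After taking the union, each sample uses the gradients $(10,0,0)$, $(0,10,0)$, $b$, and $a$. Its step is $\lambda d$, where $d$ is the unique solution of
\[
d+100\operatorname{diag}(1,1,0)(z+d)+\langle b,z+d\rangle b+\langle a,d\rangle a=0.
\]
We claim that $d=(-4,-4,17)$. For this vector, $z+d=(-2,4,16)$ and $\langle b,z+d\rangle=-8$, so the first three terms sum to $w$. Also $\langle w,d\rangle=-279$, so the last term is $-w$. This proves the claim.

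Both samples thus move to $\lambda(z+d)=2\lambda\Sigma z$. The orthogonal map $\Sigma$ permutes the rows of each block cyclically, so the same calculation applies at every later step. Starting from $h=tz/\|z\|$, we obtain $y_K=2^K\Sigma^Ky_0$ whenever $2^Kt\le1$.

\paragraph{Part (b).}
Take a single input and write $y=(\xi_1,\dots,\xi_n)$. Impose the equalities $\beta_j\xi_j=0$ for $j\le n$ and the inequalities $6\xi_j+\xi_{j+1}\le1$ for $j<n$. Here $\beta_1=1$, and $\beta_2,\dots,\beta_n\in(0,1]$ are chosen below. The Jacobian has norm at most $\sqrt{1+49}<8$.

The policy runs in $n-1$ stages. In stage $j$ it retains all equalities, the $j$th inequality, and any inequality with slack below $1/2$. It satisfies (M) with $\zeta=1/2$. We first ignore the last clause, so that the iteration is linear, and start from $(t,0,\dots,0)$.

In stage $j$, the pair $(\xi_j,\xi_{j+1})$ evolves independently of the other coordinates, and all later coordinates stay zero. If $\beta_{j+1}$ were zero, the step $(d',d'')$ of this pair would solve
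\[
(37+\beta_j^2)d'+6d''=-\beta_j^2\xi_j,\qquad 6d'+2d''=0.
\]
Thus $d'=-\beta_j^2\xi_j/(19+\beta_j^2)$ and $d''=-3d'$. A pair starting at $(\lambda,0)$ with $\lambda>0$ would converge to $(0,3\lambda)$. Choose a finite length for stage $j$ after which $\xi_{j+1}>2\lambda$. By continuity, this inequality persists for some $\beta_{j+1}\in(0,1]$. By linearity, neither choice depends on $\lambda$.

After the last stage, $\xi_n>2^{n-1}t$. The total number of steps does not depend on $t$, and all iterates are proportional to $t$. For small $t$, no slack falls below $1/2$, so the ignored clause is never used.\qed

\section{AC-OPF Details}\label{app:opf}
Consider the polar formulation in \citet[Appendix~C]{screened}, with positive thermal ratings $\bar S_\ell$ and squared flow limits $|S_\ell|^2\le\bar S_\ell^2$. All constraint functions are smooth jointly in the demands and the decision variables. By compactness, Assumption~\ref{ass} holds for every continuous feasible target. The screening rule used there omits a flow row only if $|S_\ell|<(1-\delta)\bar S_\ell$. For $0<\delta\le1$ it satisfies (M) with $\zeta=(2\delta-\delta^2)\min_\ell\bar S_\ell^2$. Hence Proposition~\ref{prop:violation} and Theorem~\ref{thm:main} apply with any positive damping.

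Suppose in addition that the Mangasarian--Fromovitz constraint qualification holds at $f(x)$ for every $x\in\X$. This means that the equality gradients are linearly independent, and some direction orthogonal to them strictly increases the slack of every active inequality to first order. The stability theorem of \citet{robinson1976} then provides, for each $x_0$, a constant $C_0$ such that $\dist(y,C(x))\le C_0\|r_x(y)\|$ for all $(x,y)$ near $(x_0,f(x_0))$. The graph of $f$ is compact, so one constant works on a tube around it. After reducing $\rho$, condition \eqref{eq:growth} holds with $\theta=1/2$, and Theorem~\ref{thm:uniform} and Corollary~\ref{cor:limit} apply.

These statements are about continuous feasible targets. They apply to an optimal dispatch map when that map is continuous.

\end{document}
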